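# Learning State-Inclusive Koopman Dictionaries: With Unconstrained Features and Vanishing Weight Decay, All Local Minima for a Nondegenerate System Approach Delay Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-inclusive Koopman model appends nonlinear functions to the measured state and fits a linear update to the resulting *dictionary*. Deep dynamic mode decomposition (deepDMD) trains the functions and the update together, and its success has been attributed to approximate invariance of the learned span. We determine that span for the squared one-step loss as the weight decay $\lambda$ tends to zero. We assume a bounded discrete-time Koopman operator, unconstrained features, and linearly independent time shifts of the measurements. With $m$ measurements and $N=m\ell+q>m$ nonconstant functions, $0\le q<m$, every local minimum approaches the span of the first $\ell$ time shifts and $q$ leading principal components of the next prediction error. Its loss is asymptotic to an explicit multiple of $\lambda^{1-1/\ell}$, so every local minimum is asymptotically global. In the limit the model predicts $\ell-1$ steps exactly. Its span nevertheless stays a fixed distance from invariance, even for systems that have nearly invariant subspaces of the same size.

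## 1 Introduction

The Koopman operator describes a nonlinear system through the linear evolution of functions of its state [1]. Extended dynamic mode decomposition (EDMD) approximates this operator on the span of a chosen dictionary [2]. One classical choice is a sequence of time shifts of the measurements. It leads to Arnoldi-type methods and Hankel DMD [3,4], and its size need not grow with the state dimension [5].

Li, Dietrich, Bollt and Kevrekidis [6] and Yeung, Kundu and Hodas [7] proposed to learn the dictionary with a neural network. The resulting problem is non-convex, and [6] leaves convergence of training open. The learned dictionaries are small. Although trained on one time step, they forecast over many.

Johnson, Balakrishnan and Yeung [8,9] asked what these dictionaries are and why they work. They observed logistic and bump-shaped profiles in trained networks and modeled them with conjunctive logistic and radial basis functions. They proposed approximate subspace invariance as the reason for deepDMD's success.

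Later work measures the invariance of a given dictionary [10,11], modifies training to prevent collapse of the dictionary [12], or bounds the model error in terms of a gap between the learned and the best representation [13]. The closest analysis of training is by Tang et al. [14]. It concerns a stop-gradient method without state inclusion, and its spectral characterization of that method assumes a symmetric transition matrix. Parr et al. [15] obtain Krylov spaces from greedy feature generation. To our knowledge, no earlier result identifies the local minima of the state-inclusive loss.

We identify all of them in the limit of small weight decay. We use the squared loss of [6], add weight decay on the output layer, and let the learned functions range over the whole function space. This last idealization is the *unconstrained features* model from the study of neural collapse [16,17]. We require the Koopman operator to be bounded and finitely many time shifts of the measurements to be linearly independent. No symmetry, invertibility or spectral gap is needed.

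Under these assumptions, every local minimum approaches EDMD on delay coordinates. This accounts for multi-step accuracy from one-step training, and for a dictionary size linear in the number of measurements. It also shows that, in this model, approximate invariance is not the mechanism.

Three ingredients have precedents. Our balance identity is a recurrent analogue of the balance between layers of a linear network [18]. The fractional power in our loss formula is the one produced by weight decay in deep linear networks [19]. Testing a minimum along an unused unit is standard [20]. Here the depth is not prescribed, and the main task is to show that every local minimum builds the layered structure itself.

Section 2 states the learning problem and Section 3 fixes notation. Section 4 defines the delay dictionary and states the main theorem. Sections 5 and 6 give the two steps of the argument and their consequences. Section 7 concludes. The longer proofs are in the Appendix.

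## 2 The Koopman Dictionary Learning Problem

Consider a system with $m$ measurements,
$$x_{t+1}=f(x_t),\qquad y_t=y(x_t)\in\mathbb R^m. \tag{1}$$
The map $f$ may be a sampled flow. As in [8], $y$ is injective, so functions of the state are functions of the measurements.

### 2.1 Learning Koopman operators from data

States are drawn from a probability measure $\mu$. We assume that the measurements lie in $L^2(\mu)$ and that $h\mapsto h\circ f$ is bounded on $L^2(\mu)$. Boundedness holds for every invariant measure. It also holds for the empirical measure of finitely many trajectories, once each is closed into a cycle by one extra snapshot pair.

The constant function enters the model through an unpenalized intercept, and eliminating the intercept centers all functions. We therefore work in the space $H$ of real mean-zero functions, with $Uh=h\circ f-\int h\circ f\,d\mu$ and with $y$ centered. The proofs use only that $U$ is a bounded operator on a real Hilbert space.

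We write dictionaries as rows, that is, as linear maps into $H$. A state-inclusive dictionary of size $N>m$ is
$$\psi=[\,y\ \ g\,]:\mathbb R^N\to H,$$
where $g$ holds the $N-m$ learned functions. The model is $U\psi\approx\psi K$ with $K\in\mathbb R^{N\times N}$.

### 2.2 Problem Statement

We minimize
$$J_\lambda(g,K)=\|U\psi-\psi K\|_F^2+\lambda\|K\|_F^2+\lambda\operatorname{tr}(g^*\Theta g) \tag{2}$$
over all $g:\mathbb R^{N-m}\to H$ and all $K$. Here $\Theta$ is self-adjoint and satisfies $\theta^{-1}I\le\Theta\le\theta I$ for a fixed $\theta\ge1$.

The last term is weight decay on the output layer. Suppose $g=\Lambda W$, where the last hidden layer $\Lambda$ spans $H$. Then the least value of $\|W\|_F^2$ that produces $g$ is $\operatorname{tr}(g^*\Theta g)$ with $\Theta=(\Lambda\Lambda^*)^{-1}$.

**Definition 1.** A pair $(g,K)$ is a *second-order point* if the gradient of $J_\lambda$ vanishes there and the Hessian is positive semidefinite.

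Every local minimum is a second-order point. A global minimum exists because $J_\lambda$ is coercive and weakly sequentially lower semicontinuous.

**Assumption 1.** The columns of $y,Uy,\dots,U^{3N+1}y$ are linearly independent.

For cyclically closed data containing a trajectory of more than $m(3N+2)$ samples, this fails only on a proper algebraic set of recorded values. Indeed, the Gram determinant is a polynomial in those values, and it is nonzero when the measurements are indicators of samples spaced $3N+2$ steps apart.

### 2.3 Relative Closure

The closure error of [8] is the size of $U\psi-\psi K$, or of its continuous-time analogue. It changes when dictionary functions are rescaled. The following quantity, a close relative of invariance proximity [10], depends only on the span.

**Definition 2.** The *relative closure error* of a subspace $V$ with orthogonal projection $P_V$ is
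$$\operatorname{err}(V)=\|(I-P_V)UP_V\|. \tag{3}$$

**Example 1.** Let $f(x)=(2x_1+x_2,\ x_1+x_2)$ on the torus with Lebesgue measure. Measure $\sqrt2\cos2\pi x_i$ and $\sqrt2\sin2\pi x_i$ for $i=1,2$. The induced hyperbolic map on frequencies preserves $a^2-ab-b^2$, which separates the orbits of $\pm(1,0)$ from those of $\pm(0,1)$. Hence the columns of $U^jy$, $j\in\mathbb Z$, are orthonormal.

Following Berg's interchange technique [21], put
$$h_j=\cos\tfrac{\pi j}{2\ell}\,U^jy+\sin\tfrac{\pi j}{2\ell}\,U^{j-\ell}y,\qquad h_0=h_\ell=y.$$
The columns of $h_0,\dots,h_{\ell-1}$ are orthonormal. The columns of the errors $Uh_j-h_{j+1}$ are mutually orthogonal and have norm at most $\pi/(2\ell)$. So there is a state-inclusive subspace of dimension $4\ell$ with relative closure error at most $\pi/(2\ell)$. We will see that training does not find it.

## 3 Notation

1. Integers $\ell\ge1$ and $0\le q<m$ are defined by $N=m\ell+q$.
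2. The matrix $E\in\mathbb R^{N\times m}$ includes the first $m$ coordinates, so $\psi E=y$. A vector $u$ is *added* if $E^Tu=0$. The projection onto added vectors is $P=I-EE^T$.
3. The learned span is $V=\operatorname{ran}\psi$, and the residual is $R=U\psi-\psi K$.
4. The space $\mathcal D_j$ is spanned by the columns of $y,\dots,U^jy$, with $\mathcal D_{-1}=\{0\}$. Elements of $\mathcal D_j\setminus\mathcal D_{j-1}$ have *degree* $j$.
5. Vector, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A dagger denotes the pseudoinverse.
6. Limits are taken as $\lambda\to0$ with $U,y,N,\theta$ fixed. Limits of operators are in norm.

## 4 The Delay Dictionary: The Limit of the Learned Dictionary

The part of $U^\ell y$ that earlier shifts cannot predict linearly, and its covariance, are
$$e=(I-P_{\mathcal D_{\ell-1}})U^\ell y,\qquad C=e^*e. \tag{4}$$
By Assumption 1, the eigenvalues of $C$ satisfy $c_1\ge\dots\ge c_m>0$.

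**Definition 3.** A *delay subspace* is a space $\mathcal D_{\ell-1}\oplus e(Z)$, where $Z\subset\mathbb R^m$ is spanned by orthonormal eigenvectors of $C$ for $c_1,\dots,c_q$.

A delay subspace has dimension $N$. It is unique if $q=0$ or $c_q>c_{q+1}$.

**Theorem 1.** *Under Assumption 1, the following hold as $\lambda\to0$, uniformly over all admissible $\Theta$ and all second-order points of (2).*

*(a) The dictionary $\psi$ is injective, and there is a delay subspace $V_*$ such that*
$$\|P_V-P_{V_*}\|\to0,\qquad \|\psi K\psi^\dagger-P_{V_*}UP_{V_*}\|\to0.$$

*(b) The loss satisfies*
$$J_\lambda=(\ell+o(1))\,\lambda^{1-1/\ell}\sum_{i>q}c_i^{1/\ell},\qquad \|R\|_F^2=(1/\ell+o(1))\,J_\lambda.$$
*In particular, $J_\lambda/\min J_\lambda\to1$.*

*(c) The multi-step prediction errors satisfy*
$$\|U^jy-\psi K^jE\|=O\big(\lambda^{(\ell-j)/(2\ell)}\big)\quad(1\le j<\ell),$$
$$\|U^\ell y-\psi K^\ell E\|_F^2\to\sum_{i>q}c_i.$$

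*(d) If $q=0$, then $g\to0$.*

For $q=0$, part (a) says that the model converges to Hankel DMD with $\ell$ delay blocks. The eigenvalues of $K$ converge to the corresponding Ritz values.

It is easy to see why delays are inexpensive. For $q=0$, take $\psi=[y,\ Uy/s,\dots,U^{\ell-1}y/s^{\ell-1}]$ and let $K$ be $s$ times the block shift. The loss is $O(s^{-2(\ell-1)}+\lambda s^2)$, which has the order in (b) when $s=\lambda^{-1/(2\ell)}$. The theorem excludes every competing kind of local minimum, including chains whose lengths differ by more than one and dictionaries that spend functions on Koopman eigenfunctions.

### 4.1 Delay Dictionaries and Logistic Functions

Suppose $f$ samples a smooth flow $\dot y=F(y)$ on a compact forward-invariant set with step $\tau$, and let $L=F\cdot\nabla$. The differences $\tau^{-j}(U-I)^jy$, $j<\ell$, span $\mathcal D_{\ell-1}$. For fixed $\mu$ they tend to the centered Lie derivatives $L^jy$ as $\tau\to0$. If these derivatives are independent, then $\mathcal D_{\ell-1}$ tends to the span of
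$$y,\ F,\ LF,\ \dots,\ L^{\ell-2}F.$$

Under the assumption of [8] that $F$ is a combination of conjunctive logistic functions, the first learned block is therefore logistic. The second block contains derivatives $\sigma(1-\sigma)$ of logistic factors $\sigma$, which are the radial basis functions of [9]. In this limit, both shapes are inherited from the vector field.

## 5 Convergence to the Delay Dictionary: Step 1

The first step shows that a second-order point leaves no learned function idle. Define
$$\Sigma=\lambda^{-1}R^*R+\psi^*\Theta\psi,\quad T=K^TK+\Sigma,\quad \varepsilon=\|R\|_F,\quad \kappa=\varepsilon/\sqrt\lambda. \tag{5}$$

**Lemma 1.** *At a second-order point there is a map $\zeta:\mathbb R^m\to H$, with $\Gamma=y^*\zeta$ symmetric, such that*
$$\psi^*R=\lambda K,\qquad U^*R-RK^T+\lambda\Theta\psi=\lambda\zeta E^T, \tag{6}$$
$$T=KK^T+E\Gamma E^T,\qquad \psi^*\zeta=E\Gamma. \tag{7}$$
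*Moreover, for all $\Delta\in\mathbb R^{N\times N}$ and all $X:\mathbb R^N\to H$ with $XE=yA$ and $A^T=-A$,*
$$\|UX-XK-\psi\Delta\|_F^2+\lambda\|\Delta\|_F^2+\lambda\operatorname{tr}(X^*\Theta X)-2\langle R,X\Delta\rangle_F\ge\lambda\operatorname{tr}(\Gamma A^TA). \tag{8}$$

Equation (7) is a conservation law. Squared weight enters at the measured coordinates, passes through $K$, and leaves through $\Sigma$. The next theorem says that the weight passing through every added direction diverges.

**Theorem 2.** *Under Assumption 1, every sequence of second-order points with $\lambda\to0$ eventually satisfies the following.*

*(i) $\varepsilon=O(1)$, $\kappa\to\infty$, $\Gamma>0$, and*
$$\|\Gamma\|=O(\kappa^2),\qquad \|K\|+\|\psi\|^2+\|\psi K^T\|=O(\kappa),\qquad \|\psi R^*\|=O(\varepsilon).$$

*(ii) $PK$ has rank $N-m$, and $Y=(PK)^\dagger\to0$.*

*(iii) $\psi$ is injective, $\lambda\|\psi^\dagger\|^2\to0$, and $\varepsilon\|Y\psi^\dagger\|=O(1)$.*

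## 6 Convergence to the Delay Dictionary: Step 2

The matrix $Y$ runs the model backward. We show that on $V$ it converges to the backward shift of delay coordinates. The first-order conditions then determine the degree of the residual. The second-order condition forces $V$ to have no higher degree than the residual.

**Theorem 3.** *Under Assumption 1, every sequence of second-order points with $\lambda\to0$ has a subsequence along which*
$$P_V\to P_{V_0},\qquad R/\varepsilon\to r,\qquad \sqrt\lambda\,\kappa^\ell\to\delta\in(0,\infty),$$
*where $\mathcal D_{\ell-1}\subset V_0\subset\mathcal D_\ell$ and $\operatorname{ran}r\subset\mathcal D_\ell\ominus V_0$.*

A final test, which rotates the measurements, identifies the remaining $q$ directions and completes the proof of Theorem 1.

### 6.1 Convergence of training

**Corollary 1.** *Let $H$ be finite dimensional, and let $g=\Lambda W$ for a fixed surjection $\Lambda:\mathbb R^p\to H$. For each $\lambda>0$, gradient flow on*
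$$\|U\psi-\psi K\|_F^2+\lambda\|K\|_F^2+\lambda\|W\|_F^2$$
*converges. For almost every initial $(W,K)$, its limit is a second-order point of (2) with $\Theta=(\Lambda\Lambda^*)^{-1}$. Under Assumption 1, these limits obey Theorem 1.*

*Proof.* The objective is a coercive polynomial, so trajectories are bounded. Bounded gradient trajectories of an analytic function converge [22]. For a $C^1$ map with everywhere nonsingular Jacobian, the points that converge to fixed points having an eigenvalue of modulus greater than one form a null set [23]. Applying this to the time-one map shows that almost every limit has a positive semidefinite Hessian.

At a critical point the columns of $W$ are orthogonal to $\ker\Lambda$. On that subspace the objective is (2). ∎

If the hidden layers are also trained, a local minimum in all parameters is still a local minimum in $(W,K)$. Theorem 1 applies to it provided the spectrum of $\Lambda\Lambda^*$ stays in a fixed interval $[\theta^{-1},\theta]$.

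### 6.2 Error of the final model

The horizon $\ell-1$ in Theorem 1(c) is the longest possible. Exact prediction of $\ell$ steps would require $\mathcal D_\ell\subset V$, whereas $\dim\mathcal D_\ell>N$. This accuracy does not come from invariance.

**Corollary 2.** *Under Assumption 1 with $N\ge2m$, second-order points satisfy $\|U\psi-\psi K\|_F\to0$, while*
$$\liminf_{\lambda\to0}\operatorname{err}(V)\ge\frac{\sqrt{c_{q+1}}}{\|U^{\ell-1}y\|}>0.$$

*Proof.* The first claim is Theorem 1(b). For a delay subspace $V_*$, choose a unit eigenvector $a\perp Z$ for $c_{q+1}$. Then $U^{\ell-1}ya\in V_*$ and $(I-P_{V_*})U^\ell ya=ea$, which has norm $\sqrt{c_{q+1}}$. Now apply Theorem 1(a). ∎

In Example 1 with $N=4\ell\ge8$, training gives $\operatorname{err}(V)\to1$. This is the worst possible value, although $\pi/(2\ell)$ or less is attainable at the same size. All eigenvalues of $K$ tend to zero, while the spectrum of $U$ lies on the unit circle.

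## 7 Conclusion

For a bounded Koopman operator, unconstrained features and independent time shifts, the state-inclusive loss (2) selects delay coordinates as the weight decay vanishes. Every local minimum is asymptotically global. The learned functions are scaled so that the one-step loss hides the error at the end of the delay chain. The result is exact prediction over the longest possible horizon, with no guarantee of invariance or spectral accuracy.

Our argument uses compactness and does not say how small $\lambda$ must be. It does not cover unbounded generators, trajectories with open ends, narrow networks, training at $\lambda=0$, or the unsquared norms and $\ell^1$ penalty of [7]. It also excludes systems whose time shifts satisfy a short exact linear relation.

## Appendix A. Proofs of Theorems

We work along an arbitrary sequence of second-order points with $\lambda\to0$, allowing $\Theta$ to vary, and we suppress the index. An asymptotic claim holds uniformly if every such sequence has a subsequence on which it holds. We therefore pass to subsequences freely.

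### A.1 Proof of Lemma 1

For arbitrary $\psi:\mathbb R^N\to H$, set
$$\mathcal J(\psi,K)=\|U\psi-\psi K\|_F^2+\lambda\|K\|_F^2+\lambda\operatorname{tr}(\psi^*\Theta\psi).$$
When $\psi E=y$, this differs from $J_\lambda$ by a constant. Its gradient in $K$ is $2(\lambda K-\psi^*R)$, which vanishes. Its gradient in $\psi$ is $2(U^*R-RK^T+\lambda\Theta\psi)$, which vanishes on added vectors. This proves (6).

Multiply the second equation of (6) by $\psi^*/\lambda$ and use $U\psi=R+\psi K$. The result is $T-KK^T=\psi^*\zeta E^T$. The left side is symmetric, so (7) follows.

For (8), consider
$$\psi_t=\psi+tX+y(\exp(tA)-I-tA)E^T,\qquad K_t=K+t\Delta.$$
The function $\mathcal J$ is unchanged by $(\psi,K)\mapsto(\psi O,O^TKO)$ for orthogonal $O$. The choice $O=\operatorname{diag}(\exp(-tA),I)$ makes $\psi_tO$ state-inclusive. Hence the $t^2$ coefficient of $\mathcal J(\psi_t,K_t)$ is nonnegative. That coefficient is the left side of (8) plus $\lambda\operatorname{tr}(\Gamma A^2)$. ∎

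We record four consequences. Write $|u|_T^2=u^TTu$, so that $|Ku|$, $\lambda^{-1/2}|Ru|$ and $\theta^{-1/2}|\psi u|$ are all at most $|u|_T$. By (6),
$$|U\psi u|^2=|Ru|^2+2\lambda|Ku|^2+|\psi Ku|^2. \tag{9}$$
For added $\beta$, (6) and (7) give
$$|\beta|_T=|K^T\beta|,\qquad RK^T\beta=U^*R\beta+\lambda\Theta\psi\beta,\qquad |RK^T\beta|^2=O(\lambda\,\beta^T\Sigma\beta). \tag{10}$$
For $\varphi\in H$,
$$|\psi^*\varphi|^2=\langle\varphi,\psi\psi^*\varphi\rangle\le\theta^{1/2}|\varphi|\,|\psi^*\varphi|_T. \tag{11}$$
Finally, $K=(\psi^*\psi+\lambda)^{-1}\psi^*U\psi$. Thus
$$\psi K=\tilde U\psi,\qquad \tilde U=\psi(\psi^*\psi+\lambda)^{-1}\psi^*U,\qquad \|\tilde U\|\le\|U\|. \tag{12}$$
Since $K$ and $\tilde U$ have the same nonzero eigenvalues, the spectral radius of $K$ is at most $\|U\|$.

### A.2 Proof of Theorem 2

Call a sequence of vectors *$T$-bounded* if $|u|_T=O(1)$.

**Part 1: $\psi$ is bounded modulo $\mathcal D_{2N}$.** Taking traces in (7) gives $\operatorname{tr}\Gamma=\operatorname{tr}\Sigma$. Also $\lambda\Gamma\le\lambda E^TTE$, and the latter is bounded by (9). Hence $\varepsilon^2\le\lambda\operatorname{tr}\Sigma=O(1)$.

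Suppose unit vectors $\varphi\perp\mathcal D_{2N}$ satisfy $|\psi^*\varphi|\to\infty$, and put $u_j=\psi^*(U^*)^j\varphi$. For $0\le j\le2N$ the vector $u_j$ is added, and $K^Tu_j=u_{j+1}+O(1)$. Set
$$\hat u_j=u_j/|u_j|,\qquad a_j=|\hat u_j|_T=|K^T\hat u_j|.$$
By (11), $|u_j|=O(a_j)$. Induction gives $|u_j|\to\infty$ and $|u_{j+1}|=(1+o(1))a_j|u_j|$. Therefore, for $j<2N$,
$$a_{j+1}/a_j\to\infty,\qquad \hat u_{j+1}=K^T\hat u_j/a_j+o(1).$$
For $i<j<2N$ it follows that
$$|\langle\hat u_{j+1},\hat u_i\rangle|\le|K\hat u_i|/a_j+o(1)\le a_i/a_j+o(1)\to0.$$
So $\hat u_0,\hat u_2,\dots,\hat u_{2N}$ are $N+1$ asymptotically orthonormal vectors in $\mathbb R^N$, which is impossible. Thus $(I-P_{\mathcal D_{2N}})\psi=O(1)$.

The map $(h,\xi)\mapsto Uh-y\xi$ is injective on $\mathcal D_{2N}\times\mathbb R^m$. Consequently,
$$u=O(1),\quad U\psi u-y\xi=O(1)\quad\Longrightarrow\quad \psi u=O(1),\quad \xi=O(1). \tag{13}$$

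**Part 2: every eigenvalue of $\Gamma$ tends to $+\infty$.** By Assumption 1 there is $\varphi_N:\mathbb R^m\to H$ with $\varphi_N^*U^iy=\delta_{iN}I$ for $0\le i\le3N+1$. For $-1\le j\le N$, set
$$\varphi_j=(U^*)^{N-j}\varphi_N,\qquad v_j=\psi^*\varphi_j.$$
For $j\ge0$ we have
$$E^Tv_j=\delta_{j0}I,\qquad K^Tv_j=v_{j-1}-R^*\varphi_j.$$
The range of $\varphi_{-1}$ is orthogonal to $\mathcal D_{2N}$, so $K^Tv_0=O(1)$ by Part 1. Then (7) gives $\Gamma=v_0^TTv_0+O(1)$.

Suppose $v_0\xi$ is $T$-bounded for some unit vectors $\xi\to\xi_\infty$. By (11) it is bounded. For $j\ge1$ the vector $v_j\xi$ is added, so $|v_j\xi|_T\le|v_{j-1}\xi|+O(1)$. By (11) and induction, all $v_j\xi$ with $0\le j\le N$ are bounded and $T$-bounded. Let $w_j$ be their limits.

Arrange that each ordered eigenvalue of $T$ is bounded or diverges, and let $Q'$ be the spectral projection for the bounded ones. Then $Q'v_j\xi\to w_j$, $RQ'\to0$, and $Q'K^T$ has a limit $K_\infty$. It follows that $K_\infty w_j=w_{j-1}$ for $1\le j\le N$. Hence
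$$E^TK_\infty^iw_N=0\quad(0\le i<N),\qquad E^TK_\infty^Nw_N=\xi_\infty\ne0.$$
This contradicts the Cayley–Hamilton theorem and proves the claim.

We deduce that
$$\text{every $T$-bounded vector is within $o(1)$ of a $T$-bounded added vector.} \tag{14}$$
Indeed, let $u$ be $T$-bounded and put $\xi=E^Tu$. By (7), $\xi^T\Gamma\xi=O(1)$. Thus $\xi\to0$ and $v_0\xi$ is $T$-bounded. By (11), $v_0\xi\to0$. The vector $u-v_0\xi$ is added and has the required properties.

**Part 3: proof of (i).** We have $\|\Gamma\|\le\operatorname{tr}\Sigma=\kappa^2+O(\|\psi\|^2)$. By (7) and (12),
$$\theta^{-1}\|\psi\|^4\le\|\psi T\psi^*\|=\|y\Gamma y^*+\psi K(\psi K)^*\|=O(\kappa^2+\|\psi\|^2).$$
So $\|\psi\|^2=O(1+\kappa)$, and the divergence of $\Gamma$ forces $\kappa\to\infty$. Hence $\Gamma$, $\Sigma$ and $\psi T\psi^*$ are $O(\kappa^2)$. The last of these bounds gives $\psi K^T=O(\kappa)$ and $\psi R^*=O(\varepsilon)$.

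By (7), $K^TK-KK^T=O(\kappa^2)$. If $\|K\|/\kappa\to\infty$, a limit of $K/\|K\|$ would be a nonzero normal matrix with spectral radius zero. Therefore $K=O(\kappa)$.

**Part 4: proof of (ii).** Let $T_a$ be the operator $PTP=PKK^TP$ on added vectors. Arrange that each of its ordered eigenvalues is bounded or diverges, and let $Q\le P$ be the spectral projection for the bounded ones. Then $QK$ and $\psi Q$ are bounded. We must show that $Q=0$, so suppose otherwise.

Put $\eta=\|(I-Q)K^TQ\|_F$. Taking the trace of (7) against $Q$ gives
$$\operatorname{tr}(Q\Sigma)+\|(I-Q)KQ\|_F^2=\eta^2. \tag{15}$$
Choose unit vectors $h,w$ with $Rw=\|R\|h$.

If $\eta=0$, then $\psi Q=0$, and $QK=0$ by (6). For a unit $\beta\in\operatorname{ran}Q$, use $X=h\beta^T$ and $\Delta=t\beta w^T$ in (8). This gives
$$\|U\|^2+\lambda t^2+\lambda\theta\ge2t\|R\|.$$
The choice $t=\|R\|/\lambda$ yields $\kappa=O(1)$, contradicting (i).

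So $\eta>0$. Set $Z_1=(I-Q)K^TQ/\eta$, which satisfies $\|Z_1\|_F=1$ and $QZ_1=0$. By (10) and (15),
$$RZ_1=(RK^TQ-RQK^TQ)/\eta=O(\sqrt\lambda).$$
Since $(P-Q)KK^TQ=0$, (15) also gives
$$(P-Q)KZ_1=-(P-Q)KQK^TQ/\eta=O(1).$$

Let $Y'=K^TT_a^{-1}(P-Q)$, with the inverse taken on $\operatorname{ran}(P-Q)$. Then $PKY'=P-Q$, and (10) gives $Y'\to0$ and $RY'=o(\sqrt\lambda)$. Therefore $Z_2=Z_1-Y'KZ_1$ satisfies
$$Z_2=Z_1+o(1),\qquad RZ_2=O(\sqrt\lambda),\qquad PKZ_2=QKZ_1=O(1).$$
It follows that
$$U\psi Z_2-yE^TKZ_2=\psi QKZ_1+RZ_2=O(1).$$
By (13), $\psi Z_2$ and $E^TKZ_2$ are bounded. So the columns of $Z_2$ are $T$-bounded, and (14) gives $Z_2=QZ_2+o(1)=o(1)$. This contradicts $\|Z_1\|_F=1$. Hence $Q=0$ and $Y=Y'\to0$.

**Part 5: proof of (iii).** By (ii) and (14), every eigenvalue of $T$ diverges. By (9), $\lambda|u|_T^2=O(|\psi u|^2)$ uniformly in $u$. Thus $\psi$ is injective and $\lambda\|\psi^\dagger\|^2\to0$.

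For added $\beta\ne0$, let $z=(\psi^\dagger)^*\beta$. Use $X=h\beta^T$ and $\Delta=t\psi^\dagger(z/|z|)w^T$ in (8), with $h,w$ as above. For small $\lambda$ this gives
$$2t\|R\|\,|z|\le3t^2+O(|\beta|^2+|K^T\beta|^2).$$
Optimizing over $t$ yields $\varepsilon|z|=O(|\beta|+|K^T\beta|)$. Apply this to the columns of $Y^T$, which are added. Since $K^TY^T$ is an orthogonal projection, $\varepsilon\|Y\psi^\dagger\|=O(1)$. ∎

### A.3 Proof of Theorem 3

Define the backward shift $B$ on $H$ by $By=0$, by $BU^jy=U^{j-1}y$ for $1\le j\le N$, and by $B=0$ on $\mathcal D_N^\perp$.

**Part 1: limits of the span and the residual.** Let $\Pi=I-YK$, the orthogonal projection onto $\ker PK$. We have $YE=0$, $\Pi Y=0$ and $PKY=P$. By (10) and Theorem 2,
$$R(I-\Pi)=RK^TY^T=(U^*R+\lambda\Theta\psi)Y^T=o(\varepsilon). \tag{16}$$
Also,
$$U\psi Y=\psi+yE^T(KY-I)+RY. \tag{17}$$

Set $\hat B=\psi Y\psi^\dagger$, with the convention $\hat B^0=P_V$. For each $i\ge0$, (16) and Theorem 2(iii) give
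$$RY^{i+1}\psi^\dagger=R(I-\Pi)Y^i\,Y\psi^\dagger=o(1).$$
Multiply (17) on the right by $Y^i\psi^\dagger$. This shows that $U\hat B^{i+1}=\hat B^i+o(1)$ modulo operators with range in $\mathcal D_0$. By induction, $U^i\hat B^i=P_V+o(1)$ modulo operators with range in $\mathcal D_{i-1}$.

Since $Y\to0$, the Cayley–Hamilton theorem gives $\hat B^N=\sum_{i<N}\alpha_i\hat B^i$ with $\alpha_i\to0$. Applying $U^N$, we find that $P_V=o(1)$ modulo operators with range in $\mathcal D_{N-1}$. Along a subsequence, therefore, $P_V\to P_0=P_{V_0}$ for an $N$-dimensional space $V_0\subset\mathcal D_{N-1}$.

Because $BU=I$ on $\mathcal D_{N-1}$, we have $(BU-I)P_V\to0$. Apply $B$ to the relation for $U\hat B$ and to the identity $U\psi\Pi=R\Pi+yE^TK\Pi$. We obtain $\hat B-BP_V\to0$ and $\psi\Pi=BR\Pi+o(\varepsilon)$. The same identity and (16) then show that $(I-P_{\mathcal D_N})R=o(\varepsilon)$. So we may assume
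$$\hat B\to BP_0,\qquad R/\varepsilon\to r,\qquad \psi\Pi/\varepsilon\to Br, \tag{18}$$
where $\|r\|_F=1$ and $\operatorname{ran}r\subset\mathcal D_N$.

In particular, $BV_0\subset V_0$, $\operatorname{ran}Br\subset V_0$ and $\hat B^N\to0$. Finally, $P_VR=\lambda(\psi^\dagger)^*K=o(\varepsilon)$, so $\operatorname{ran}r\perp V_0$.

**Part 2: the transposed model.** Put $M=\psi R^*/\varepsilon^2$ and $\rho=rr^*$. The adjoint of (16) gives
$$M=\psi\Pi R^*/\varepsilon^2+\hat BMU+\psi Y\psi^*\Theta/\kappa^2=B\rho+\hat BMU+o(1).$$
Iterate this $N$ times and use $\hat B^N\to0$. It follows that $M$ is bounded and
$$M\to M_0=\sum_{j\ge0}B^{j+1}\rho U^j. \tag{19}$$

By (6), $M\psi=\psi K^T/\kappa^2=O(1/\kappa)$, so $M_0y=0$. Write $\delta_j=\sqrt\lambda\,\kappa^j$. For $j\ge1$, Theorem 2(i) gives
$$M^j=\delta_j^{-2}\,\psi(K^T)^{j-1}R^*=O(1/\delta_j), \tag{20}$$
$$U^jy-\psi K^jE=\sum_{i<j}U^iRK^{j-1-i}E=RK^{j-1}E+O(\delta_j/\kappa)=O(\delta_j). \tag{21}$$

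**Part 3: the degree of the residual.** We claim that, for $j\ge0$,
$$M_0^{j+1}=0\quad\Longrightarrow\quad\operatorname{ran}r\subset\mathcal D_j. \tag{22}$$
Let $\mathcal W=\sum_{i\ge1}\operatorname{ran}B^ir\subset V_0$ and $L_0=M_0U$. Both $M_0$ and $L_0$ have range in $\mathcal W$. Since $M_0y=0$, we have $M_0=L_0B$ on $\mathcal D_N$. By (19), $M_0=B\rho+BL_0$. Since $\rho$ vanishes on $\mathcal W$,
$$M_0=L_0B=BL_0\quad\text{on }\mathcal W.$$

Moreover, $B\rho^2=L_0B\rho-BL_0\rho$ and $\operatorname{ran}\rho^2=\operatorname{ran}r$. Hence $\mathcal W=L_0\mathcal W+B\mathcal W$. Substituting this equality into itself repeatedly, and using that $B$ is nilpotent, gives $\mathcal W=L_0\mathcal W$. In particular, $\mathcal W=\operatorname{ran}M_0$. If $M_0^{j+1}=0$, then
$$\{0\}=M_0^j\mathcal W=B^jL_0^j\mathcal W=B^j\mathcal W.$$
So $B^{j+1}r=0$, which proves (22).

Arrange that $\delta_1,\dots,\delta_N$ converge in $[0,\infty]$. If $\delta_j\to0$, then $\mathcal D_j\subset V_0$ by (21), and this is impossible for $j=N$. Let $k\ge1$ be the first index with $\delta_k\not\to0$. Then $\mathcal D_{k-1}\subset V_0$.

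Since $\delta_{k+1}\to\infty$, (20) and (22) give $\operatorname{ran}r\subset\mathcal D_k$. If $\delta_k\to\infty$, they would give $\operatorname{ran}r\subset\mathcal D_{k-1}\subset V_0$, forcing $r=0$. Thus $\delta_k\to\delta\in(0,\infty)$. Since $r\ne0$ has range in $\mathcal D_k$ and orthogonal to $V_0$, we also have
$$r^*U^ky\ne0,\qquad \mathcal D_k\not\subset V_0. \tag{23}$$

**Part 4: a second-order test.** Arrange that $\Gamma/\kappa^2\to G\ge0$. Fix $\Phi:\mathbb R^m\to H$ such that $A=\Phi^*y$ is antisymmetric. Define
$$\mathcal A=\sum_{j=0}^NU^jy\Phi^*B^j,\qquad D_0=U\mathcal ABr.$$
We claim that if $\operatorname{ran}D_0\subset V_0$, then
$$\|r^*\mathcal AP_0\|_F^2+2\langle r,\mathcal AD_0\rangle_F+\operatorname{tr}(GA^TA)\le0. \tag{24}$$

Let $\mathcal X=\sum_{j\ge0}U^jy\Phi^*\hat B^j$. Since $\hat B$ is bounded and $\hat B^N\to0$, this series converges uniformly for small $\lambda$, and $\mathcal X\to\mathcal AP_0$. Put
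$$X=\mathcal X\psi=\sum_{j\ge0}U^jy\Phi^*\psi Y^j,\qquad D=UX\Pi.$$
Then $XE=yA$, and $D/\varepsilon\to D_0$ by (18). The identity $YK=I-\Pi$ gives $UX-XK=D-y\Phi^*\psi K$. Choose
$$\Delta=-E\Phi^*\psi K+\psi^\dagger(D+\mathcal X^*R).$$
Since $\mathcal X=\mathcal XP_V$,
$$UX-XK-\psi\Delta=(I-P_V)D-\mathcal X^*R=-\varepsilon P_0\mathcal A^*r+o(\varepsilon),$$
$$X\Delta=-yA\Phi^*\psi K+\mathcal X(D+\mathcal X^*R).$$

The two penalty terms in (8) are $O(\lambda\|\psi\|^2+\lambda\|\psi^\dagger\|^2\varepsilon^2)=o(\varepsilon^2)$. Since $y^*R=\lambda E^TK$, the first term of $X\Delta$ contributes $O(\lambda\kappa\|\psi\|)=o(\varepsilon^2)$ to $\langle R,X\Delta\rangle_F$. Dividing (8) by $\varepsilon^2$ and passing to the limit proves (24).

**Part 5: the degree of the span.** Take any $\Phi$ with $\Phi^*y=0$. Then $\mathcal A$ lowers degrees, so $D_0$ and $\mathcal AD_0$ have range in $\mathcal D_{k-1}\subset V_0$. Hence (24) gives $r^*\mathcal AP_0=0$.

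Suppose $h\in V_0$ has degree $d>k$. The vectors $h,Bh,\dots,B^{d-1}h$ are independent modulo $\mathcal D_0$. So for any $\xi\in\mathbb R^m$ we can choose $\Phi$ with $\Phi^*y=0$ and $\Phi^*B^jh=\delta_{jk}\xi$ for all $j$. Then $\mathcal Ah=U^ky\xi$, so $r^*U^ky\xi=0$. This contradicts (23).

Thus $\mathcal D_{k-1}\subset V_0\subsetneq\mathcal D_k$. Counting dimensions gives $mk\le N<m(k+1)$, so $k=\ell$. ∎

### A.4 Proof of Theorem 1

We keep the subsequence and notation of A.3. Since $\operatorname{ran}r\subset\operatorname{ran}e$, write $r=eS$ and $\Omega=SS^T$. Then $\rho=e\Omega e^*$ and $\operatorname{tr}(\Omega C)=1$.

**Part 1: the remaining directions are principal components.** We have $e^*U^iy=0$ for $i<\ell$ and $e^*U^\ell y=C$. So (19) gives
$$M_0U^jy=U^{j-1}y\,\Omega C\quad\text{modulo }\mathcal D_{j-2},\qquad 1\le j\le\ell.$$
Together with $M_0y=0$, this yields
$$M_0Uy=y\,\Omega C,\qquad M_0^\ell U^\ell y=y(\Omega C)^\ell. \tag{25}$$

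Multiply the adjoint of the second equation in (6) on the left by $\psi/\varepsilon^2$. We obtain
$$y\zeta^*/\kappa^2=MU-UM+\rho+o(1).$$
Thus $\zeta=O(\kappa^2)$. Applying both sides to $y$ and using (25) gives $G=\Omega C$. Since $G$ is symmetric, $\Omega$ commutes with $C$. The orthogonal projection $P_\Omega$ onto $\operatorname{ran}\Omega$ therefore commutes with $C$ as well.

Apply $I-P_V$ to (21) with $j=\ell$, and recall that $P_VR=o(\varepsilon)$. This gives $RK^{\ell-1}E\to(I-P_0)e$. Since $\varepsilon K^{\ell-1}=O(1)$, the limit has range in $\operatorname{ran}r$. Hence $\operatorname{ran}r=\mathcal D_\ell\ominus V_0$. The spaces $\operatorname{ran}r=e(\operatorname{ran}\Omega)$ and $e(\ker\Omega)$ are orthogonal, so
$$V_0=\mathcal D_{\ell-1}\oplus e(\ker\Omega),\qquad \dim\ker\Omega=q,\qquad RK^{\ell-1}E\to eP_\Omega. \tag{26}$$

**Part 2: they are the leading components.** Suppose $q>0$. Let $a\in\operatorname{ran}\Omega$ and $b\in\ker\Omega$ be unit eigenvectors of $C$, with eigenvalues $c_a$ and $c_b$. Put
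$$\gamma=a^TGa>0,\qquad A=ab^T-ba^T,\qquad \Phi^*=A\varphi_0^*,$$
where $\varphi_0$ is from A.2. Then $\mathcal AU^jy=U^jyA$ for $j\le N$. Modulo $\mathcal D_{\ell-1}$, we have
$$D_0=-eba^TS,\qquad \mathcal AD_0=-eaa^TS,\qquad \mathcal Aeb=ea.$$
So $\operatorname{ran}D_0\subset V_0$, $\langle r,\mathcal AD_0\rangle_F=-\gamma$ and $\operatorname{tr}(GA^TA)=\gamma$. Also,
$$\|r^*\mathcal AP_0\|_F^2\ge\frac{|r^*\mathcal Aeb|^2}{|eb|^2}=\frac{|S^TCa|^2}{c_b}=\gamma\,\frac{c_a}{c_b}.$$
Inequality (24) now gives $c_a\le c_b$. Thus $V_0$ is a delay subspace.

Since $\lambda\|\psi^\dagger\|^2\to0$, (12) gives $\psi K\psi^\dagger=\tilde UP_V\to P_0UP_0$. This proves (a).

**Part 3: the loss.** By (20) and (7),
$$\delta_\ell^2\,(\zeta^*/\kappa^2)\,M^\ell U^\ell y=(\Gamma/\kappa^2)\,(RK^{\ell-1}E)^*U^\ell y.$$
By (25) and (26), the limit is $\delta^2G^{\ell+1}=GP_\Omega C$. The matrix $G$ is positive definite on $\operatorname{ran}\Omega$ and zero on its complement. Hence $\delta^2G^\ell=P_\Omega C$. Since $\operatorname{tr}G=1$,
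$$\delta^{2/\ell}=\sum_{i>q}c_i^{1/\ell},\qquad \varepsilon^2=\lambda^{1-1/\ell}\delta_\ell^{2/\ell}=(1+o(1))\,\lambda^{1-1/\ell}\sum_{i>q}c_i^{1/\ell}.$$

Next, (6) gives $\operatorname{tr}(MU)=1+\lambda\|K\|_F^2/\varepsilon^2$. The operators $M$ have rank at most $N$, so
$$\operatorname{tr}(MU)\to\operatorname{tr}(M_0U)=\sum_{j\ge1}\operatorname{tr}(r^*U^jB^jr).$$
For $j>\ell$ we have $B^jr=0$. For $j\le\ell$, the range of $r-U^jB^jr$ lies in $\mathcal D_{j-1}$, which is orthogonal to $\operatorname{ran}r$. So the sum equals $\ell$. The last term of (2) is $O(\lambda\kappa)=o(\varepsilon^2)$. Therefore $J_\lambda=(\ell+o(1))\varepsilon^2$. This applies in particular to global minima, which proves (b).

**Part 4: prediction and scaling.** We have $\delta_j=\delta_\ell\kappa^{j-\ell}$, and $\kappa$ has exact order $\lambda^{-1/(2\ell)}$. So (c) follows from (21) and (26).

Finally, (17) and $Y\to0$ give $g=y\Xi+o(\|\psi\|)$ for some matrix $\Xi$. By (7), $\zeta^*g=0$, so $(\Gamma/\kappa^2)\Xi=o(\|\psi\|)$. If $q=0$, then $G$ is invertible, and therefore $g=o(\|y\|+\|g\|)$. This proves (d). ∎
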